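\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\bin}{\{0,1\}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Had}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\rw}{rw}
\DeclareMathOperator{\lrw}{lrw}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\rank}{rank}

\title{Breaking the State-Vector Barrier for Quantum Circuits\\ with a Constant Number of All-to-All Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
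\maketitle

\begin{abstract}
Tensor networks and decision diagrams simulate a quantum circuit at a cost exponential in a width parameter.
A few layers of all-to-all gates can already bring treewidth and rank-width up to $n-o(n)$ on $n$ qubits, and these methods then cost essentially as much as storing the state vector.
We show that this cost can be avoided.
For every fixed $d$ there is an $\varepsilon_d>0$ such that any amplitude of an $n$-qubit circuit with $d$ layers can be computed exactly and deterministically with $O(2^{(1-\varepsilon_d)n})$ arithmetic operations.
A layer may be a tensor product of single-qubit gates, an arbitrary Clifford unitary, a product of diagonal two-qubit gates on all pairs with arbitrary angles, or a diagonal gate given by a polynomial-size ordered decision diagram.
Bounds of the same form hold for marginal probabilities and sampling.
The result covers QAOA of constant level on arbitrary Ising models, and Clifford+$\T$ circuits of constant $\T$-depth, for which it also holds in bit operations.
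On a random family of such circuits the rank-width is $w=n-O(\sqrt n)$, so the running time is exponentially smaller than $2^w$.
The number $n$ includes all ancillas.
The constant $\varepsilon_d$ is very small, and the improvement is asymptotic only.
\end{abstract}

\section*{Introduction}

The cost of classical simulation sets the scale against which quantum computations are measured.
For a circuit on $n$ qubits, the baseline is the Schr\"odinger method, which updates a vector of $2^n$ amplitudes.
Faster exact methods rely on the circuit being small in some other respect.

Several such measures are known.
Tensor-network contraction is exponential in treewidth~\cite{MS08}.
Stabilizer decompositions are exponential in the number $t$ of $\T$ gates, with cost about $2^{0.39t}$~\cite{QPG21,TZBW26}.
Recent subexponential algorithms for sparse counting problems (see~\cite{Ring26}) beat the Schr\"odinger method on circuits with $o(n\sqrt{\log n})$ gates~\cite{MLY26}.
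Cheng, Wang, Deng, Chen and Ji~\cite{CWDCJ25} asked whether treewidth is a real obstacle to simulation.
They showed that the FeynmanDD method~\cite{WCYJ25}, which evaluates a sum-of-powers (SOP) form of the path sum on a decision diagram, is exponential only in the linear rank-width of the variable graph.
This parameter can be far smaller than treewidth.
Later work replaced it by rank-width~\cite{dCGH26,KK26,CL26}.

All of these measures can be large at once in circuits of a very simple shape.
Examples are Clifford+$\T$ circuits of constant $\T$-depth and the quantum approximate optimization algorithm (QAOA)~\cite{FGG14} at constant level on a dense graph.
A single layer of such a circuit may contain $\Theta(n^2)$ two-qubit gates.
Three rounds of $\T$ gates push the stabilizer bound above $2^n$, and we will see that three rounds of random $\CZ$ gates give rank-width $n-o(n)$.
Zhang and Zhang~\cite{ZZ24} proved that computing amplitudes is GapP-hard even at $\T$-depth one.
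Efficient algorithms are known for additive approximation in special cases with one or two such layers~\cite{ZZ24,BGGS21}.
This leads to a stronger form of the question of Cheng et al.:
\textit{Can such circuits be simulated exactly, and exponentially faster than their state vectors can be written down, even when no decomposition of small width exists?}

We show that they can, for every fixed number of layers.
Our algorithm uses $O(2^{(1-\varepsilon)n})$ arithmetic operations, where $\varepsilon>0$ depends only on the number of layers.
It needs no assumption on the interaction graphs, the rotation angles or the entanglement.
To our knowledge, no worst-case bound of this form was known for all constant $\T$-depths, or for all constant levels of QAOA on dense graphs.

The algorithm sorts Feynman paths by their Hamming weights.
When the weight of a path is far from $n/2$, there are few possible strings, and we can store a vector indexed by them.
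When the weight stays very close to $n/2$, a triangular factorization of the single-qubit gates leaves few possible moves, and we can enumerate them.
The main difficulty is to pass from one stored vector to the next, because the vectors in between have $2^{n-o(n)}$ entries.
We arrange this passage so that it applies a few matrices to a very large number of short vectors, and we carry it out by rectangular matrix multiplication.

The triangular factorization and the division into typical and atypical weights come from the proofs that Kronecker products are not rigid, due to Alman and Williams~\cite{AW17}, Alman~\cite{Alm21} and Kivva~\cite{Kiv21}.
That result has recently found an algorithmic use in string matching~\cite{Ham26}.
Splitting pairwise interactions among the three sides of a matrix product goes back to Williams~\cite{Wil05}, and Nederlof~\cite{Ned20} used matrix multiplication to get past the middle layer of a dynamic program over subsets.
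The new steps are the transfer between stored vectors (Lemma~\ref{lem:transfer}) and a separation of scales that extends it to any constant number of layers.

\section*{Results}

\subsection*{Layered circuits}

We consider products of $n$-qubit operators of four kinds, which we call \emph{layers}.
\begin{enumerate}
\item A \emph{product layer} is a tensor product of $n$ complex $2\times2$ matrices.
\item A \emph{pair layer} is a diagonal matrix with entries $\Delta(x)=\prod_{i\le j}\phi_{ij}(x_i,x_j)$, where the $\phi_{ij}$ are arbitrary complex-valued functions.
\item A \emph{diagram layer} of width $W$ is a diagonal matrix with entries
\begin{equation}\label{eq:diagram}
\Delta(x)=a^{T}M_1(x_{\pi_1})M_2(x_{\pi_2})\cdots M_n(x_{\pi_n})\,a',
\end{equation}
where $\pi$ is an ordering of the qubits, the $M_i(0)$ and $M_i(1)$ are $W\times W$ matrices, and $a,a'$ are vectors.
\item A \emph{Clifford layer} is any Clifford unitary, given by a circuit of polynomial size.
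\end{enumerate}
Pair layers and diagram layers are together called \emph{diagonal layers}.
The first three kinds need not be unitary.

An ordered multi-terminal decision diagram with $W$ nodes gives a diagram layer of width $W$.
Different diagram layers may use different orderings.
Diagonal gates of any arity on disjoint sets of qubits, each depending only on the Hamming weight of its inputs, form a diagram layer of width $n+1$.
Multi-controlled $\mathrm Z$ gates are an example.
A global M{\o}lmer--S{\o}rensen gate with arbitrary couplings is a pair layer between two product layers.

\subsection*{Simulation below the state-vector bound}

Our main result is the following.
The model of computation is described in Methods.

\begin{theorem}\label{thm:main}
For every integer $d\ge1$ there are constants $\varepsilon_d>0$ and $c_d$ with the following property.
Let $A_1,\dots,A_d$ be layers on $n$ qubits, let $W\ge1$ bound the widths of the diagram layers among them, and let $x,x'\in\bin^n$.
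Then $\bra{x'}A_d\cdots A_1\ket{x}$ can be computed exactly by a deterministic algorithm with
\[
O\bigl(W^{c_d}\,2^{(1-\varepsilon_d)n}\bigr)
\]
arithmetic operations.
If all entries lie in $\mathbb Q(\omega_8)$, where $\omega_8=e^{\pi i/4}$, it can be computed with $2^{(1-\varepsilon_d)n}$ bit operations, up to a factor polynomial in the input length.
\end{theorem}

The same bounds apply to memory.
The proof is given in Supplementary Sections~\ref{si:normal}--\ref{si:main}.
It uses a classical theorem of Lotti and Romani~\cite{LR83} on rectangular matrix multiplication.
The sharper bound in the recent preprints~\cite{Uzn26,AvdBZ26} gives $\varepsilon_d\ge2^{-2^{O(d)}}$.

Other simulation tasks reduce to amplitudes with about twice as many layers.

\begin{corollary}\label{cor:tasks}
For every $d$ there is an $\varepsilon>0$ such that the following holds for every unitary $n$-qubit circuit $C$ with $d$ layers whose diagram layers have polynomial width.
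With $O(2^{(1-\varepsilon)n})$ arithmetic operations, one can compute any marginal probability of $C\ket{0^n}$, compute the expectation of any tensor product of single-qubit observables, or draw an exact sample using $n$ biased coin flips.
In particular, this holds for Clifford+$\T$ circuits of any fixed $\T$-depth, and for QAOA of any fixed level with an arbitrary Ising cost function.
\end{corollary}

\subsection*{Checkpoints in the path sum}

We now outline the proof of Theorem~\ref{thm:main}.
Write $|x|$ for the Hamming weight of $x$.
A string $x\in\bin^n$ is \emph{$\theta$-biased} if $\bigl||x|-n/2\bigr|\ge\theta n$.
Let $\Pi_\theta$ be the projector onto these strings.
For constant $\theta>0$, they form an exponentially small fraction of all strings.
The next lemma maps one vector on biased strings to another without forming the dense vector between them.

\begin{lemma}[Transfer lemma]\label{lem:transfer}
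For every $\theta\in(0,1/2]$ and every integer $L\ge1$ there are $\delta>0$ and an integer $n_0$ such that the following holds when $n$ is a multiple of $n_0$.
Let $G$ and $G'$ be product layers.
Let $F$ be a product of at most $L$ diagonal layers, with diagram layers of width at most $W$.
Given a vector $v$ supported on $\theta$-biased strings, one can compute $\Pi_\theta G'FG\,v$ with $2^{(1-\delta)n}(nW)^{O(1)}$ operations.
The implied constants depend only on $\theta$ and $L$.
\end{lemma}

The proof is given in Supplementary Section~\ref{si:transfer}.
We find two disjoint small blocks of qubits, $B$ and $B'$, such that the input is biased on $B$ and the wanted output is biased on $B'$.
Every gate that avoids $B$ preserves the small support of the input.
Every gate that avoids $B'$ can be applied after the output has been restricted.
Only the interactions that involve both $B$ and $B'$ remain.
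They are the same for exponentially many assignments to the other qubits, so these assignments can be processed in one matrix product.

To use the lemma, we rewrite the circuit so that every product layer is triangular.
Such a layer either only turns zeros into ones or only turns ones into zeros.
We then fix the Hamming weight of the path after every layer, which splits the amplitude into polynomially many terms.
In each term, the pigeonhole principle gives thresholds $\theta'\ll\theta$ such that every weight is either at least $\theta n$ away from $n/2$ or less than $\theta'n$ away.
We call the times of the first kind \emph{checkpoints}.
Between two adjacent times of the second kind, a path flips fewer than $2\theta'n$ bits.
We enumerate these flips, and each choice gives an instance of Lemma~\ref{lem:transfer} between consecutive checkpoints.
The threshold $\theta'$ is so small that the enumeration uses only half of the saving in the exponent.

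\subsection*{Provable advantage over width-based simulation}

The saving in Theorem~\ref{thm:main} does not come from a decomposition of small width.
For fixed $d\ge3$, consider
\begin{equation}\label{eq:family}
C=\Had^{\otimes n}D_d\Had^{\otimes n}\cdots D_2\Had^{\otimes n}D_1\Had^{\otimes n}.
\end{equation}
Here each $D_t$ applies $\T$ to every qubit, and applies $\CZ$ to each pair of qubits independently with probability $1/2$.
Let $G_C$ be the variable graph of the SOP for $\bra{0^n}C\ket{0^n}$ (see Methods).

\begin{theorem}\label{thm:width}
With probability at least $1-12\cdot2^{-n}$,
\[
n-6\sqrt n\le\rw(G_C)\le\lrw(G_C)\le n .
\]
In that case $\tw(G_C)\ge n-6\sqrt n-1$, and the FeynmanDD has at least $2^{n-6\sqrt n}$ nodes under every variable ordering.
Every tree tensor network of degree three for the summand of the SOP has a bond of dimension at least $2^{n-6\sqrt n}$.
Nevertheless, the amplitude can be computed with $O(2^{(1-\varepsilon)\rw(G_C)})$ bit operations, for some $\varepsilon>0$ depending only on $d$.
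\end{theorem}

The proof is given in Supplementary Section~\ref{si:width}.
It finds a large matching across every balanced cut and shows that the random edges turn almost all of this matching into rank.

\subsection*{Extension to partition functions}

Since layers need not be unitary, the theorem also applies to weighted counting.

\begin{corollary}\label{cor:partition}
For every integer $d\ge1$ there is an $\varepsilon>0$ such that each of the following can be computed with $O(2^{(1-\varepsilon)n})$ arithmetic operations.
\begin{enumerate}
\item[(a)] The partition function of a model of binary spins in $d$ rows of length $n$, with arbitrary complex fields, arbitrary pair interactions inside each row, and arbitrary interactions between corresponding spins of consecutive rows.
\item[(b)] The sum $\sum_{u\in\mathcal C}\prod_i\lambda_i(u_i)$, for arbitrary complex weights $\lambda_i(0),\lambda_i(1)$ and any binary linear code $\mathcal C$ of dimension $n$ and length at most $dn$.
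\end{enumerate}
\end{corollary}

Part~(a) beats the transfer-matrix method, whose vectors have $2^n$ entries.
Part~(b) computes coset likelihoods under independent bit flips in exponentially less time than it takes to list the code.
Sums of this kind arise in exact maximum-likelihood decoding~\cite{CP26}.
The proof is given in Supplementary Section~\ref{si:partition}.

\section*{Discussion}

The passage from treewidth to linear rank-width and rank-width enlarged the class of circuits with a good decomposition.
The algorithms of~\cite{CWDCJ25,dCGH26,KK26} still build a table with one entry for each cut signature.
Theorems~\ref{thm:main} and~\ref{thm:width} show that, with a constant number of layers, the whole computation can be exponentially smaller than one such table.
There is no conflict with the lower bounds in Theorem~\ref{thm:width}, since the algorithm never represents the summand of the SOP.

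Our method combines Schr\"odinger and Feynman simulation in a different way from that of Aaronson and Chen~\cite{AC17}, which saves memory at the expense of time.
Here the Hamming weights of a path determine which of the two treats each part of it, and both time and memory fall below $2^n$.

The result has clear limits.
The saving is tiny and the hidden constants are large, so we make no practical claim.
The triangular factors are not unitary and the terms can cancel heavily, which is why we work in exact arithmetic.
Ancillas count towards $n$.
For this reason, constructions that reduce depth by adding many qubits do not extend the theorem to deep circuits.

Several questions remain.
First, can $\varepsilon_d$ be made large enough to give a superpolynomial saving at logarithmic depth?
Second, does the theorem hold for dense layers of three-qubit diagonal gates?
Our proof fails only in the transfer lemma, where a gate may then involve $B$, $B'$ and an arbitrary third qubit.
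Finally, can constant $\T$-depth be replaced by $\T$-count $O(n)$?

\section*{Methods}

\subsection*{Model of computation}

We count arithmetic operations and zero tests on complex numbers at unit cost.
Vectors are stored as lists indexed by a set of strings that contains their support.
Listing, sorting and looking up indices costs a polynomial factor per entry, and our bounds include this cost.
We use the following standard fact.
If a vector is supported on a set $S\times\bin^{r}$, then a tensor product of $2\times2$ matrices on the last $r$ qubits can be applied with $O(r|S|2^r)$ operations, one qubit at a time.

\subsection*{Rectangular matrix multiplication}

Let $\mu(k)$ be the exponent of multiplying an $R\times R$ matrix by an $R\times R^k$ matrix over $\mathbb Q$.
Lotti and Romani~\cite{LR83} proved that
\begin{equation}\label{eq:LR}
\lim_{k\to\infty}\bigl(\mu(k)-k\bigr)=1 .
\end{equation}
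If $k$ is an integer and $\mu(k)<k+1+\eta$, the product can be computed with $O(R^{k+1+\eta})$ operations.
The algorithm applies one fixed bilinear identity with rational coefficients recursively.
Thus, in a large enough batch, an arbitrary $R\times R$ matrix can be applied at cost $O(R^{1+\eta})$ per vector.
The preprints~\cite{Uzn26,AvdBZ26} prove that
\begin{equation}\label{eq:rate}
\mu(k)\le k+1+\frac1{4k}\qquad(k\ge1).
\end{equation}
We use~\eqref{eq:rate} only to estimate the size of $\varepsilon_d$.

\subsection*{Counting strings by weight}

By Hoeffding's inequality, for $\sigma>0$,
\begin{equation}\label{eq:hoeffding}
\#\bigl\{z\in\bin^b:\bigl||z|-b/2\bigr|\ge\sigma b\bigr\}\le2\cdot2^{(1-2\sigma^2)b}.
\end{equation}
The binary entropy satisfies $H_2(p)\le2\sqrt p$.
Hence, for $0<p\le1/2$,
\begin{equation}\label{eq:ball}
\#\{s\in\bin^n:|s|\le pn\}\le2^{H_2(p)n}\le2^{2\sqrt p\,n}.
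\end{equation}

\subsection*{Variable graphs and width parameters}

Following~\cite{CWDCJ25}, the zero-to-zero amplitude of~\eqref{eq:family} is a normalization factor times $\sum_x\omega_8^{f(x)}$.
There is one Boolean variable for each pair $(t,i)$ of a round $t$ and a qubit $i$, and
\[
f(x)=\sum_{v}x_v+4\sum_{\{u,v\}\in E(G_C)}x_ux_v \pmod 8 .
\]
The \emph{variable graph} $G_C$ has an edge between $(t,i)$ and $(t,j)$ when $D_t$ contains $\CZ_{ij}$.
It also has a \emph{wire edge} between $(t,i)$ and $(t+1,i)$ for all $i$ and all $t<d$.

For a graph with adjacency matrix $\mathbf A$, the \emph{cut-rank} $\rho(X)$ of a vertex set $X$ is the rank of $\mathbf A[X,\overline X]$ over $\FF_2$.
A tree of maximum degree three whose leaves are the vertices defines one cut for each of its edges.
The \emph{rank-width} $\rw$ is the minimum, over such trees, of the largest cut-rank of these cuts.
The \emph{linear rank-width} $\lrw$ is the corresponding minimum over vertex orderings, with the cuts given by prefixes.
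One has $\rw\le\lrw$, and Oum~\cite{Oum08} showed that $\rw\le\tw+1$, where $\tw$ is treewidth.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\thealgorithm}{S\arabic{algorithm}}
\noindent{\LARGE\bfseries Supplementary Information}

\section{A triangular normal form}\label{si:normal}

\subsection{Removing Clifford layers}

Bravyi, Maslov and Nam~\cite{BMN22} showed that a Clifford unitary needs only a constant number of global entangling gates and no ancillas.
We include a short proof of the form that we need.
It uses the classical factorization of a matrix into two symmetric matrices; see also~\cite{NPBS25}.

\begin{slemma}\label{lem:clifford}
Every Clifford layer equals a product of $O(1)$ product layers and pair layers on the same qubits.
These layers have entries in $\mathbb Q(\omega_8)$ and can be found in polynomial time.
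\end{slemma}

\begin{proof}
Up to a global phase, a Clifford circuit can be rewritten in polynomial time as eleven rounds, each consisting only of Hadamard gates, only of phase gates, or only of CNOT gates~\cite{AG04}.
Rounds of the first two types are product layers.
A round of the third type is a map $\ket x\mapsto\ket{Ax}$ with $A$ invertible over $\FF_2$.

We first write $A$ as a product of two invertible symmetric matrices.
Compute the rational canonical form $A=QA_0Q^{-1}$.
Each block of $A_0$ is multiplication by $\xi$ on $\FF_2[\xi]/(p)$ for some polynomial $p$.
On this space, consider the bilinear form that sends $(g,g')$ to the coefficient of $\xi^{\deg p-1}$ in $gg'\bmod p$.
It is symmetric and nondegenerate, and multiplication by $\xi$ is self-adjoint for it.
The Gram matrices of these forms give an invertible symmetric $N$ such that $NA_0$ is symmetric.
Then $A=(QN^{-1}Q^T)(Q^{-T}NA_0Q^{-1})$, as required.

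It remains to treat $\ket x\mapsto\ket{Sx}$ for an invertible symmetric $S$.
Label the Pauli operator $\X^a\mathrm Z^b$ by $(a,b)$.
Let $\Phi_S$ be the pair layer with a phase gate on qubit $i$ when $S_{ii}=1$, and with $\CZ_{ij}$ when $i<j$ and $S_{ij}=1$.
Conjugation by $\Phi_S$ sends $(a,b)$ to $(a,b+Sa)$, and conjugation by $\Had^{\otimes n}$ exchanges $a$ and $b$.
Applying $\Had^{\otimes n}\Phi_S$, then $\Had^{\otimes n}\Phi_{S^{-1}}$, then $\Had^{\otimes n}\Phi_S$ gives
\[
(a,b)\mapsto(b+Sa,\,a)\mapsto(S^{-1}b,\,b+Sa)\mapsto(Sa,\,S^{-1}b).
\]
This is the action of $\ket x\mapsto\ket{Sx}$ on labels.

We now have $O(1)$ layers whose product acts on Pauli labels in the same way as the given unitary.
The two operators therefore differ by a Pauli operator and a power of $\omega_8$.
Both can be found by phase-sensitive stabilizer simulation~\cite{BBC19}, and together they form one more product layer.
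\end{proof}

\subsection{Triangular product layers}

Call a product layer \emph{triangular} if its factors are all lower triangular or all upper triangular.
If $G$ is triangular and $\bra{x'}G\ket x\ne0$, then $x'\ge x$ in every coordinate or $x'\le x$ in every coordinate.
Consequently,
\begin{equation}\label{eq:monotone}
\bra{x'}G\ket x\neq0\quad\Longrightarrow\quad|x\oplus x'|=\bigl||x'|-|x|\bigr| .
\end{equation}

\begin{slemma}\label{lem:normal}
With polynomially many operations, the amplitude in Theorem~\ref{thm:main} can be written as
\begin{equation}\label{eq:normal}
Z=\bra{0^n}G_\ell\Delta_{\ell-1}G_{\ell-1}\cdots\Delta_1G_1\ket{0^n}.
\end{equation}
Here $\ell=O(d)$ depends only on $d$, the $G_t$ are triangular product layers, and each $\Delta_t$ is a pair layer or a diagram layer of width at most $W$.
\end{slemma}

\begin{proof}
Apply Lemma~\ref{lem:clifford}, and turn both boundary strings into $0^n$ by adding two layers of $\X$ gates.

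Every $2\times2$ matrix $M$ is a product of an upper, a lower and an upper triangular matrix.
If $M_{00}\ne0$, Gaussian elimination writes $M$ as a lower times an upper triangular matrix.
If the first column is zero, $M$ is itself upper triangular.
In the remaining case, adding the second row to the first is an invertible upper triangular operation that leads to the first case.
Hence every product layer is a product of three triangular ones.

Finally, insert identity layers so that triangular and diagonal layers alternate, and so that the length depends only on $d$.
\end{proof}

\section{Proof of the transfer lemma}\label{si:transfer}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Put $\gamma=\theta^2/2$.
By~\eqref{eq:LR}, choose an integer $k\ge1$ with $\mu(k)<k+1+\gamma/4$.
Set
\begin{equation}\label{eq:parameters}
m=\max\left\{\left\lceil\frac{(4L)^L+2}{\theta}\right\rceil,\ 8(k+2)\right\},\qquad
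\delta=\frac{\gamma}{2m},\qquad n_0=4Lm,\qquad b=\frac nm .
\end{equation}
By~\eqref{eq:hoeffding}, there are at most $2\cdot2^{(1-\delta)n}$ strings that are $\theta$-biased, so we can afford to list them.

\medskip\noindent\emph{Step 1: cutting the diagram layers.}
For each diagram layer in $F$, divide its ordering into $4L$ intervals of $n/(4L)$ qubits.
In~\eqref{eq:diagram}, sum explicitly over the matrix index at each boundary between intervals.
This writes the layer as a sum of at most $W^{4L}$ terms, each a product of one function per interval.
Thus $F$ is a sum of at most $W^{4L^2}$ terms, which we treat separately.
From now on, $F(x)$ is a product of \emph{pair factors}, which involve at most two qubits, and \emph{interval factors}, which involve the qubits of one interval.
Each factor can be evaluated with $(nW)^{O(1)}$ operations.

\medskip\noindent\emph{Step 2: choosing two blocks.}
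Label each qubit by the list of intervals that contain it.
There are at most $(4L)^L$ labels.
Sort the qubits by label and divide the sorted list into $m$ consecutive blocks of size $b$.
Call a block \emph{pure} if all its qubits have the same label.
Fewer than $(4L)^L$ blocks are not pure.

Let
\[
\mathcal A=\bigl\{u\in\bin^b:\bigl||u|-b/2\bigr|\ge\theta b/2\bigr\}.
\]
By~\eqref{eq:hoeffding}, $|\mathcal A|\le2\cdot2^{(1-\gamma)b}$.
Suppose that $x$ is $\theta$-biased and that its restriction lies in $\mathcal A$ on exactly $r$ blocks.
The triangle inequality gives $\theta n\le rb/2+m\theta b/2$, so $r\ge\theta m\ge(4L)^L+2$.
At least two of these $r$ blocks are therefore pure.
Classify the $\theta$-biased strings by the first two pure blocks on which their restriction lies in $\mathcal A$.
This gives at most $m^2$ classes.

By linearity, it suffices to treat an input $v$ supported on one class and to compute the output entries in one class.
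There are at most $m^4$ such choices.
Let $B$ be one of the two blocks of the input class.
Let $B'$ be one of the two blocks of the output class, chosen so that $B'\ne B$.
Let $Y$ be the set of the remaining $n-2b$ qubits.
Write $Q_B$ and $Q_{B'}$ for the projectors onto the strings whose restrictions to $B$ and to $B'$, respectively, lie in $\mathcal A$.
Then $v=Q_Bv$, and it is enough to compute $Q_{B'}G'FG\,Q_Bv$.

\medskip\noindent\emph{Step 3: splitting the factors.}
Write $x=(y,z,z')$, where $y$, $z$ and $z'$ are the restrictions to $Y$, $B$ and $B'$.
Let $J$ be the union of all intervals that meet $B$.
Since $B$ is pure, each diagram layer contributes one such interval, so $|J|\le n/4$.
Define the \emph{signature} $\tau(y)$ as the restriction of $y$ to $J\cap Y$.
There are at most $2^{n/4}$ signatures.

Let $\alpha$ be the product of the factors that involve no qubit of $B$.
Let $\beta$ be the product of those that involve a qubit of $B$ but none of $B'$.
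Let $\kappa$ be the product of the rest.
A pair factor in $\kappa$ has one qubit in $B$ and the other in $B'$.
An interval factor in $\kappa$ involves only qubits of $J$.
Hence
\begin{equation}\label{eq:split}
F(y,z,z')=\beta(y,z)\,\kappa_{\tau(y)}(z,z')\,\alpha(y,z').
\end{equation}

Write $G=G_YG_BG_{B'}$ for the parts of $G$ on the three sets of qubits, and do the same for $G'$.
The diagonal operator $\alpha$ commutes with $G_B$ and $Q_B$.
The diagonal operator $\beta$ commutes with $G'_{B'}$ and $Q_{B'}$.
Therefore
\begin{equation}\label{eq:reorder}
Q_{B'}G'FG\,Q_B=\bigl(G'_YG'_B\,\beta\bigr)\;\bigl(Q_{B'}G'_{B'}\,\kappa\,G_BQ_B\bigr)\;\bigl(\alpha\,G_YG_{B'}\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: applying the three operators.}
Put $R=|\mathcal A|\,2^b$.
Then $R\le2^{2b}$ and $R\le2\cdot2^{(2-\gamma)b}$.
The ranges of $Q_B$ and $Q_{B'}$ both have dimension $2^{n-2b}R\le2\cdot2^{n-\gamma b}$.

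The right-hand operator in~\eqref{eq:reorder} does not act on $B$, so we apply it within the range of $Q_B$.
The left-hand operator does not act on $B'$, so we apply it within the range of $Q_{B'}$.
Each of these steps costs $2^{n-\gamma b}(nW)^{O(1)}$ operations.

The middle operator does not change $y$.
For fixed $y$, it is an $R\times R$ matrix $K_\tau$ that depends only on $\tau=\tau(y)$.
Its columns are indexed by $(u,z')\in\mathcal A\times\bin^b$ and its rows by $(z,u')\in\bin^b\times\mathcal A$.
Its entries are
\begin{equation}\label{eq:K}
K_\tau\bigl[(z,u'),(u,z')\bigr]=\bra{u'}G'_{B'}\ket{z'}\;\kappa_\tau(z,z')\;\bra zG_B\ket u .
\end{equation}
All these matrices can be built with $2^{n/4}R^2(nW)^{O(1)}$ operations.

The vector to which the middle operator is applied consists of $2^{n-2b}$ pieces of length $R$, one for each $y$.
Group the pieces by signature.
Divide each group into batches of $R^k$ pieces, and fill the last batch with zeros.
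Applying $K_\tau$ to a batch is one rectangular matrix product, which costs $O(R^{k+1+\gamma/4})$.
There are at most $2^{n-2b}R^{-k}+2^{n/4}$ batches, so the total cost is
\[
O\bigl(2^{n-2b}R^{1+\gamma/4}+2^{n/4}R^{k+2}\bigr).
\]
The two bounds on $R$ give $R^{1+\gamma/4}\le2\cdot2^{(2-\gamma)b}\cdot2^{\gamma b/2}$.
The first term is thus $O(2^{n-\gamma b/2})=O(2^{(1-\delta)n})$.
Since $m\ge8(k+2)$, we have $R^{k+2}\le2^{n/4}$, and the second term is $O(2^{n/2})$.
The same estimate covers the construction of the matrices $K_\tau$.

Summing over the at most $W^{4L^2}m^4$ choices in Steps 1 and 2 proves the lemma.
\end{proof}

\section{The simulation algorithm and its analysis}\label{si:main}

\subsection{Scales and weight profiles}

Start from the normal form~\eqref{eq:normal} and put $L=3\ell$.
Define $\theta_1=1/2$.
For $j=1,\dots,\ell$, let $\delta_j$ be the constant in~\eqref{eq:parameters} for $\theta=\theta_j$, and set
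\begin{equation}\label{eq:scales}
\theta_{j+1}=\left(\frac{\delta_j}{6\ell}\right)^2 .
\end{equation}
Since $\delta_j<\theta_j$, the sequence $\theta_j$ is strictly decreasing, and $\theta_2<1/4$.
All these numbers depend only on $d$.
After adding a bounded number of idle qubits, we may assume that $n$ is a multiple of each of the $\ell$ corresponding integers $n_0$.

A \emph{weight profile} is a sequence $h=(h_0,\dots,h_\ell)$ of integers in $\{0,\dots,n\}$ with $h_0=h_\ell=0$.
For $0<t<\ell$, let $P_t$ be $\Delta_t$ times the projector onto strings of weight $h_t$.
Let $P_\ell=\ket{0^n}\bra{0^n}$.
Define
\[
v_0=\ket{0^n},\qquad v_t=P_tG_tv_{t-1},\qquad Z_h=\bra{0^n}v_\ell .
\]
The vector $v_t$ is supported on strings of weight $h_t$.
The weight projectors sum to the identity, so $Z=\sum_hZ_h$.

Fix a profile $h$.
The $\ell$ intervals $[\theta_{j+1},\theta_j)$ are disjoint.
One of them therefore contains none of the $\ell-1$ numbers $|h_t/n-1/2|$ with $0<t<\ell$.
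Fix such a $j$.
Call a time $t$ a \emph{checkpoint} if $|h_t-n/2|\ge\theta_jn$.
The times $0$ and $\ell$ are checkpoints.
Every time $t$ that is not a checkpoint satisfies
\begin{equation}\label{eq:balanced}
|h_t-n/2|<\theta_{j+1}n .
\end{equation}
The algorithm computes $v_t$ only at checkpoints.

\subsection{From one checkpoint to the next}

\begin{slemma}\label{lem:segment}
Let $t<t'$ be consecutive checkpoints.
Given $v_t$, one can compute $v_{t'}$ with $2^{(1-\delta_j/2)n}(nW)^{O(1)}$ operations.
\end{slemma}

\begin{proof}
The vector $v_t$ is supported on $\theta_j$-biased strings, and $P_{t'}=P_{t'}\Pi_{\theta_j}$.
If $t'=t+1$, apply Lemma~\ref{lem:transfer} with $G=G_{t'}$ and $F=G'=I$.
Then multiply the result entrywise by $P_{t'}$.

Now let $t'\ge t+2$.
We have
\begin{equation}\label{eq:segment}
v_{t'}=P_{t'}\,\Pi_{\theta_j}\,G_{t'}\,E\,G_{t+1}\,v_t,\qquad
E=P_{t'-1}G_{t'-1}\cdots P_{t+2}G_{t+2}P_{t+1},
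\end{equation}
where $E=P_{t+1}$ if $t'=t+2$.
For $s\in\bin^n$, let $\X^s\ket x=\ket{x\oplus s}$.
For $t+2\le r\le t'-1$, expand
\[
G_r=\sum_{s\in\bin^n}\X^s\Lambda_{r,s},
\]
where $\Lambda_{r,s}$ is diagonal with entries $\bra{x\oplus s}G_r\ket x$.
These entries are products of functions of single bits, so $\Lambda_{r,s}$ is a pair layer.

By~\eqref{eq:monotone}, $P_r\X^s\Lambda_{r,s}P_{r-1}=0$ unless $|s|=|h_r-h_{r-1}|$.
Neither $r-1$ nor $r$ is a checkpoint, so~\eqref{eq:balanced} gives $|h_r-h_{r-1}|<2\theta_{j+1}n$.
By~\eqref{eq:ball} and~\eqref{eq:scales}, the number of strings $s$ that we must keep for each $r$ is at most
\[
2^{2\sqrt{2\theta_{j+1}}\,n}\le2^{3\sqrt{\theta_{j+1}}\,n}=2^{\delta_jn/(2\ell)} .
\]
Thus $E$ is a sum of at most $2^{\delta_jn/2}$ terms, each a product of diagonal matrices and operators $\X^s$.

In each term, move all operators $\X^s$ to the left.
This replaces each diagonal function $\Delta(x)$ by $\Delta(x\oplus c')$ for some fixed string $c'$.
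Such a shift preserves pair layers, and it preserves diagram layers and their widths.
A weight projector is a diagram layer of width $n+1$, whose index counts the ones read so far.
Each $P_r$ is therefore a product of two diagonal layers, and each $\Lambda_{r,s}$ is one.
So every term has the form $\X^cF$, where $F$ is a product of at most $3\ell=L$ diagonal layers and all widths are at most $\max\{W,n+1\}$.

For each term, apply Lemma~\ref{lem:transfer} with $G=G_{t+1}$ and with the product layer $G'=G_{t'}\X^c$.
Add the results and multiply entrywise by $P_{t'}$.
By~\eqref{eq:segment}, this gives $v_{t'}$.
The cost is $2^{\delta_jn/2}\cdot2^{(1-\delta_j)n}(nW)^{O(1)}$.
\end{proof}

Algorithm~\ref{alg:main} summarizes the procedure.

\begin{algorithm}[ht]
\caption{Amplitude of a layered circuit}\label{alg:main}
\begin{algorithmic}[1]
\State Bring the amplitude into the form~\eqref{eq:normal}, add idle qubits, and set $Z\gets0$.
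\For{each weight profile $h$}
  \State Choose $j$ such that no number $|h_t/n-1/2|$ lies in $[\theta_{j+1},\theta_j)$.
  \State Set $v_0\gets\ket{0^n}$.
  \For{each pair $t<t'$ of consecutive checkpoints, in increasing order}
    \State Compute $v_{t'}$ from $v_t$ by Lemma~\ref{lem:segment}.
  \EndFor
  \State $Z\gets Z+\bra{0^n}v_\ell$.
\EndFor
\State \Return $Z$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} returns $\sum_hZ_h=Z$.
There are $(n+1)^{\ell-1}$ profiles, and each needs at most $\ell$ applications of Lemma~\ref{lem:segment}.
Take $\varepsilon_d=\frac13\min_j\delta_j$.
The factors polynomial in $n$ are then absorbed, and the number of operations is $O(W^{c_d}2^{(1-\varepsilon_d)n})$.

Now suppose that the entries lie in $\mathbb Q(\omega_8)$.
The normal form has entries in the same field, of polynomial bit length.
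Multiply every $2\times2$ factor, every function $\phi_{ij}$, and every matrix and vector in~\eqref{eq:diagram} by a common denominator.
This multiplies $Z$ by a known integer.
The new value lies in $\mathbb Z[\omega_8]$, and its four integer coordinates have polynomially many bits.

After the normal form has been found, the algorithm uses only ring operations and the rational constants of finitely many matrix multiplication identities.
Fix a prime $p$ that divides none of the denominators of these constants.
Run the algorithm in $\mathbb Z[\omega_8]/(p^e)$, with $e$ polynomially bounded and large enough to determine the four coordinates.
Each operation then takes polynomial time.
\end{proof}

\paragraph{The size of $\varepsilon_d$.}
With~\eqref{eq:rate}, one can take $k=\lceil4/\theta^2\rceil$ in Section~\ref{si:transfer}.
Then~\eqref{eq:parameters} gives $m=O((4L)^L\theta^{-2})$ and $\delta=\Omega(\theta^4(4L)^{-L})$.
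By~\eqref{eq:scales},
\[
\log(1/\theta_{j+1})\le8\log(1/\theta_j)+O(\ell\log(2\ell)).
\]
Since $\ell=O(d)$, it follows that $\varepsilon_d\ge2^{-2^{O(d)}}$.

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
The adjoint of a layer is a layer of the same kind.
For a tensor product $O$ of single-qubit operators, $\bra{0^n}C^\dagger OC\ket{0^n}$ is therefore an amplitude with $2d+1$ layers.
Marginal probabilities are the case in which $O$ projects some qubits onto given values.
To sample, draw the bits one at a time from their conditional distributions, which requires $O(n)$ marginals.
Any positive $\varepsilon<\varepsilon_{2d+1}$ absorbs the polynomial factors.

A circuit of $\T$-depth $p$ has $p$ product layers and $p+1$ Clifford layers.
QAOA of level $p$ with an Ising cost function has $p$ pair layers and $p+1$ product layers.
\end{proof}

\section{Separation from width-based simulation}\label{si:width}

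Rank-width cannot increase when we pass to an induced subgraph.
For the lower bound, we therefore keep only the vertex sets $V_1,V_2,V_3$ of the first three rounds.
Call a cut $(X,\overline X)$ of these $3n$ vertices \emph{balanced} if both sides have at least $n$ vertices.
Let $\Gamma_X$ be the bipartite graph between $X$ and $\overline X$ that contains the crossing wire edges and all crossing pairs within a single $V_t$.
It records the positions at which the cut matrix can be nonzero.

\begin{slemma}\label{lem:matching}
If the cut is balanced, then $\Gamma_X$ has a matching with $n$ edges.
\end{slemma}

\begin{proof}
By K\H{o}nig's theorem, it suffices to show that every vertex cover $K$ has at least $n$ vertices.
Within $V_t$, the graph $\Gamma_X$ is complete bipartite.
Hence $K$ contains $X\cap V_t$ or $\overline X\cap V_t$.
Choose one such side for each $t$.

If the same side is chosen three times, then $K$ contains $X$ or $\overline X$, and we are done.
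Otherwise, there are adjacent rounds $t,t'$ with $X\cap V_t\subseteq K$ and $\overline X\cap V_{t'}\subseteq K$.
Consider a qubit $i$.
If $(t,i)\in X$ or $(t',i)\in\overline X$, then that vertex lies in $K$.
If neither holds, the wire edge between the two vertices crosses the cut, so one of them again lies in $K$.
Each qubit thus contributes a different vertex to $K$.
\end{proof}

\begin{slemma}\label{lem:cutrank}
For a fixed balanced cut, $\rho(X)\ge n-6\sqrt n$ with probability at least $1-12\cdot2^{-4n}$.
\end{slemma}

\begin{proof}
Among the matchings of $\Gamma_X$ with $n$ edges, choose one with the fewest wire edges.
Let $R_0\subseteq X$ and $S_0\subseteq\overline X$ be the endpoints of its wire edges.
For $t=1,2,3$, let $R_t\subseteq X$ and $S_t\subseteq\overline X$ be the endpoints of its edges within $V_t$.

The subgraph of $\Gamma_X$ on $R_0\cup S_0$ has only one perfect matching.
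Indeed, by minimality, any second one would also consist of wire edges.
The two would then give a cycle of wire edges, whereas the wire edges form disjoint paths.
It follows that $\mathbf A[R_0,S_0]$ has determinant one for every outcome of the random choices.

Let $r_t$ be the rank of the submatrix with rows $R_0\cup\dots\cup R_t$ and columns $S_0\cup\dots\cup S_t$.
We have shown that $r_0=|R_0|$.
For $t\ge1$, condition on all entries of the cut matrix outside $R_t\times S_t$.
Choose an invertible submatrix of order $r_{t-1}$ among the earlier rows and columns, and border it with $R_t$ and $S_t$.
The Schur complement is $\mathbf A[R_t,S_t]$ plus a fixed matrix, so it is uniformly random.
Moreover, $r_t$ is at least $r_{t-1}$ plus the rank of this Schur complement.

The space $\FF_2^s$ has at most $4\cdot2^{g(s-g)}$ subspaces of dimension $g$.
Each lies in the kernel of a uniformly random $s\times s$ matrix with probability $2^{-gs}$.
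Such a matrix therefore has corank at least $g$ with probability at most $4\cdot2^{-g^2}$.
Take $g=\lceil2\sqrt n\rceil$.
Then $r_t\ge r_{t-1}+|R_t|-2\sqrt n$, except with probability at most $4\cdot2^{-4n}$.
Since $\sum_{t=0}^3|R_t|=n$, a union bound over $t=1,2,3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
There are at most $2^{3n}$ balanced cuts.
By Lemma~\ref{lem:cutrank}, all of them have cut-rank at least $n-6\sqrt n$ with probability at least $1-12\cdot2^{-n}$.
Every tree of maximum degree three with $3n$ leaves has an edge with at least $n$ leaves on each side.
Hence $\rw(G_C)\ge n-6\sqrt n$, and the treewidth bound follows from $\rw\le\tw+1$.

For the upper bound, order the vertices round by round, and by qubit within a round.
Consider the prefix that ends at $(t,i)$.
Only the vertices $(t,i')$ with $i'\le i$ and the vertices $(t-1,i')$ with $i'>i$ can have neighbours outside it.
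Its cut-rank is therefore at most $n$.

For any vertex set $X$, view $\omega_8^{f}$ as a matrix with rows indexed by assignments to $X$ and columns by assignments to $\overline X$.
After rescaling rows and columns, its entries are $(-1)^{u^T\mathbf A[X,\overline X]u'}$.
The distinct rows of this matrix are $2^{\rho(X)}$ different characters, so its complex rank is $2^{\rho(X)}$.
A bond of a tree tensor network that separates $X$ from $\overline X$ must have at least this dimension.
Likewise, assigning the variables in $X$ leaves at least $2^{\rho(X)}$ distinct residual functions.
When $X$ is a prefix of the variable ordering, each of them needs its own node in the decision diagram.
This proves both size bounds.

Finally, $C$ has $2d+1$ layers with entries in $\mathbb Q(\omega_8)$, and $\rw(G_C)=n-O(\sqrt n)$.
Theorem~\ref{thm:main} gives the running time for any positive $\varepsilon<\varepsilon_{2d+1}$.
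\end{proof}

\section{Partition functions}\label{si:partition}

\begin{proof}[Proof of Corollary~\ref{cor:partition}]
(a) The weights inside a row form a pair layer, and the weights between consecutive rows form a product layer.
The all-ones vector is obtained from $\ket{0^n}$ by a product layer.
The partition function is thus an amplitude with $2d+1$ layers.

(b) Write the coordinates of a codeword as linear forms $g_1,\dots,g_N$ in a message $x\in\FF_2^n$, where $N\le dn$.
For a set $I$ of coordinates, let $\rank(I)$ be the dimension of the span of their forms.
Choose $I$ to minimize $2d\rank(I)-|I|$.
This function is submodular, so a minimizer can be found in polynomial time~\cite{GLS81}.
Comparison with the empty set gives $\rank(I)\le N/(2d)\le n/2$.
By minimality, every set $I'$ disjoint from $I$ satisfies
\[
|I'|\le2d\,\bigl(\rank(I\cup I')-\rank(I)\bigr).
\]

Let $U$ be the common kernel of the forms in $I$.
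Its dimension is $n'=n-\rank(I)\ge n/2$.
The difference of ranks above is the rank of the forms in $I'$ restricted to $U$.
Edmonds' theorem~\cite{Edm65} states that a family of vectors can be partitioned into $2d$ independent sets if every subfamily has size at most $2d$ times its rank, and that the partition can be found in polynomial time.
We obtain such a partition of the forms outside $I$, restricted to $U$.

Enumerate the $2^{n-n'}$ cosets of $U$, and identify each with $\FF_2^{n'}$.
On a coset, the weights of the coordinates in $I$ are constant.
Each of the $2d$ independent sets extends to a basis of the dual of $U$.
The product of its weights is therefore a diagonal product layer conjugated by a CNOT circuit on $n'$ qubits.
So the sum over the coset is a known scalar times an amplitude with $6d+2$ layers.
By Theorem~\ref{thm:main}, the total cost is at most $2^{n-n'}2^{(1-\varepsilon_{6d+2})n'}\le2^{(1-\varepsilon_{6d+2}/2)n}$, up to a polynomial factor.
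\end{proof}

\end{document}
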